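\documentclass[aps,onecolumn,notitlepage]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A second critical line and the number of surviving words in the two-rate Naming Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A population that fails to agree on one name may settle on two or keep a great many, and a two-word theory cannot tell these outcomes apart. We ask how many words survive in the two-rate Naming Game, a model of Large Language Model (LLM) agents in which the listener accepts a known word with probability $\pi$ and an unknown word with probability $\phi$. We take $N$ agents on the complete graph, distinct initial words, and constant rates with $0<\phi<1$. We find an explicit second critical line $\pi_\infty(\phi)$, strictly below the two-word line $3\pi-2\phi=1$. For $\pi<\pi_\infty$ and $N^{3/2+\epsilon_0}\le t\le e^{o(N)}$, with any fixed $\epsilon_0>0$, we prove that the number of words after $t$ interactions is asymptotic in probability to $\sqrt{\sigma N/\ln(t/N^{3/2})}$, with $\sigma(\pi,\phi)$ in closed form. Usage is asymptotically uniform over the survivors. The line is sharp in the following sense: for $1/2<a<3/5$, the time until some word is known to more than $N^a$ agents is at least stretched exponential below the line, and polynomial on and above it. The proofs treat the finite stochastic system and use no closure approximation.
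\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

How a population arrives at a common vocabulary, and what it is left with when it does not, are basic questions in the statistical physics of social dynamics~\cite{castellano}. The Naming Game (NG)~\cite{steels,sharp} is the standard setting for the first. The second was raised by Baronchelli, Dall'Asta, Barrat, and Loreto~\cite{negotiation}, who let agents act on a successful exchange only with probability $\beta$. They showed that consensus becomes unstable at $\beta=1/3$, and observed numerically a cascade of further transitions to states with more and more words. Blythe~\cite{blythe} reduced a family of two-word games to an approximate one-dimensional diffusion, and found exponentially long coexistence when the rarer word is favoured. For the deterministic NG with many words, Foxall~\cite{foxall} proved that almost all invented words persist for $N^{3/2-o(1)}$ interactions.

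Populations of Large Language Model (LLM) agents have renewed interest in these models~\cite{ashery,passaro}. De Nobili, Iyer, Codello, and Burioni~\cite{source} found that an LLM listener errs in both directions. It accepts a word it knows only with probability $\pi$, and it accepts a word it does not know with probability $\phi$, an event they call a \emph{repaint}. From the competition of two words they derived the ordering condition $R\equiv3\pi-2\phi-1>0$. They took this sector to control the instability of the symmetric many-word state as well, and left the fragmented states open.

The game, however, begins with about as many words as agents. Does it ever get down to a few? If not, how many are left? When $\phi>0$, repaints keep inventories short however large the vocabulary is, so a state with very many words can be nearly stationary. Its fate depends on whether a word that is somewhat more common than its many rivals gains or loses by it, and $R$ does not measure this.

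Here we answer these questions below an explicit line in the $(\pi,\phi)$ plane, and show that the behaviour changes at that line. Our main contributions are:
\textit{(i)}~a reduction of the many-word game, with error bounds, to one frequency per word;
\textit{(ii)}~a second critical line $\pi_\infty(\phi)$, inside the region $R<0$, at which the time to form a word with $N^a$ holders, $1/2<a<3/5$, jumps from polynomial to at least stretched exponential;
\textit{(iii)}~below that line, the asymptotic number of surviving words, including its constant, at all subexponential times beyond $N^{3/2+\epsilon_0}$.
We know of no earlier derivation of the number of surviving words in a fragmented NG.

Several ideas come from population genetics. We weight copies of a word by Fisher's reproductive value~\cite{fisher}, and separate fast from slow variables in the spirit of Ref.~\cite{ethier}. The reduced dynamics is that of symmetric heterozygote advantage. There, diffusion approximations for the equilibrium with mutation give an allele number of a similar form, the square root of population size over a logarithm~\cite{kimura,takahata}. Tracking the sum of squared frequencies is also a standard device for consensus protocols with many opinions~\cite{shimizu,cooper}.

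\section{Model}
\label{sec:model}

Each of $N$ agents has an inventory $P_i$, a nonempty set of $k_i$ words. Initially each agent holds one private word. Equivalently, each agent invents a new word when first selected. At each step an ordered pair $i\ne j$ is drawn uniformly, and the speaker $i$ utters a uniform word $u\in P_i$. The listener $j$ answers YES with probability $\pi$ if $u\in P_j$, and with probability $\phi$ otherwise. After YES both inventories become $\{u\}$. After NO the listener's inventory becomes $P_j\cup\{u\}$. This is the two-rate rule of Ref.~\cite{source}.

Throughout, $0\le\pi\le1$ and $0<\phi<1$ are fixed and $N\to\infty$. ``With high probability'' (w.h.p.) means with probability tending to one. We write $N_d(t)$ for the number of distinct words after $t$ steps, $n_w$ for the number of holders of the word $w$, and $f_w$ for the probability that $w$ is uttered next. For a process $X$ with one-step increment $\Delta X$, let
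\[
\cL X=N\,\E[\Delta X\mid\text{past}],\qquad
\cQ X=N\,\E[(\Delta X)^2\mid\text{past}].
\]
Likewise, the \emph{rate} of an event is $N$ times its conditional probability in one step.

\section{Microscopic decomposition}
\label{sec:micro}

When all words are rare, almost every interaction is out-inventory ($u\notin P_j$). An inventory then collapses at rate $2\phi$ and grows at rate $1-\phi$. The stationary size distribution for these rates is
\[
\rho_k=(1-r)r^{k-1},\qquad r=\frac{1-\phi}{1+\phi}.
\]
For a bounded sequence $g=(g_k)_{k\ge1}$ with sup norm $\|g\|$, put
\[
\rho(g)=\sum_k\rho_kg_k,\quad
\nu(g)=\sum_kk\rho_kg_k,\quad
\hat\rho(g)=\frac1N\sum_ig_{k_i},\quad
G_w(g)=\sum_{i:\,w\in P_i}g_{k_i}.
\]
Products of sequences are taken termwise. Let $(Sg)_k=g_{k+1}$ and $\iota_k=1/k$. Then $n_w=G_w(1)$, and $w$ is uttered at rate $F_w=G_w(\iota)=Nf_w$.

Given $(i,j,u)$, the mean change of $G_w(g)$ in the two channels is
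\begin{align}
u\notin P_j:\quad&\one_{u=w}\bigl[2\phi g_1+(1-\phi)g_{k_j+1}\bigr]-\one_{w\in P_i}\,\phi g_{k_i}+\one_{w\in P_j}\bigl[(1-\phi)g_{k_j+1}-g_{k_j}\bigr],\label{eq:out}\\
u\in P_j:\quad&\pi\bigl[2g_1\one_{u=w}-g_{k_i}\one_{w\in P_i}-g_{k_j}\one_{w\in P_j}\bigr].\label{eq:in}
\end{align}
To find $\cL G_w(g)$, we sum the expression~\eqref{eq:out} over \emph{all} triples with weight $1/(Nk_i)$, and then add the difference \eqref{eq:in}$-$\eqref{eq:out} over the in-inventory triples. Allowing $i=j$ and writing $N$ for $N-1$ costs $O(\|g\|n_w/N)$. Since $2\phi g_1+(1-\phi)\rho(Sg)=(1+\phi)\rho(g)$, the first sum equals
\begin{equation}
G_w(Ag)+(1-\phi)F_w\,(\hat\rho-\rho)(Sg),\qquad
Ag\equiv(1+\phi)\bigl[\rho(g)\iota+rSg-g\bigr].
\label{eq:free}
\end{equation}

The reproductive value of a copy held in an inventory of size $k$ is
\[
v_k=\sum_{j\ge0}\frac{r^j}{k+j},\qquad v=\iota+rSv,\qquad 1\le kv_k\le\frac1{1-r}.
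\]
Summing $\rho_kv_k=(1-r)\sum_{n\ge k}r^{n-1}/n$, with weights $1$ and $k$, gives
\begin{equation}
\rho(v)=1,\qquad \nu(v)=z\equiv\frac{2-r}{2(1-r)},\qquad
\nu(Sv)=\frac{z-1}{r}=\frac1{2(1-r)}.
\label{eq:ident}
\end{equation}
Also $\nu(\iota)=1$ and $\nu(1)=1/(1-r)$. It follows that $Av=0$, and a shift of index shows that $\nu(Ag)=0$ for every $g$.

The total value $V_w=G_w(v)$ of a word is therefore a slow variable. Taking $g=v$ above, we obtain
\begin{equation}
\cL V_w=(1-\phi)F_w\,(\hat\rho-\rho)(Sv)+\frac{\Gamma_w+\Gamma'_w}{N}+O\Bigl(\frac{n_w}N\Bigr).
\label{eq:LV}
\end{equation}
The in-inventory triples with $u=w$ and with $u\ne w$ contribute, respectively,
\begin{align}
\Gamma_w&=(\pi-\phi)\,n_w\bigl[2v_1F_w-G_w(\iota v)\bigr]+F_w\bigl[(1-\pi)V_w-2(1-\phi)G_w(Sv)\bigr],\label{eq:self}\\
\Gamma'_w&=\sum_{i:\,w\in P_i}\ \sum_{u\in P_i\setminus\{w\}}\Bigl[\psi_{k_i}F_u-(\pi-\phi)\frac{v_{k_i}}{k_i}\,n_u\Bigr],\qquad
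\psi\equiv(1-\pi)v-(1-\phi)Sv.\label{eq:cross}
\end{align}
We shall see that $\Gamma'_w$ changes the growth rates of all words equally to leading order. The competition is decided by $\Gamma_w$, which records the encounters of a word with itself.

\section{Results}
\label{sec:results}

Define
\begin{equation}
b=v_1-1=\frac{-\ln(1-r)}{r}-1,\qquad
c=\frac{(1-\pi)r-4(\pi-\phi)b}{2-r},\qquad
D=\frac{1+\phi b^2}{z^2},\qquad \sigma=\frac{c}{2D}.
\label{eq:const}
\end{equation}
The constant $c$ will measure the advantage of rarer words, and $D$ the noise. We have $c>0$ exactly when
\begin{equation}
\pi<\pi_\infty(\phi)\equiv\phi+(1-\phi)\frac{r}{r+4b}.
\label{eq:line}
\end{equation}
Since $b=r/2+r^2/3+\dots>r/2$, this line lies strictly between the diagonal $\pi=\phi$ and the two-word line $\pi_c=(1+2\phi)/3$ (Table~\ref{tab:lines}). We call the region~\eqref{eq:line} the \emph{Babel phase}.

\begin{table}[h]
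\caption{\label{tab:lines}The two-word and many-word critical lines.}
\begin{ruledtabular}
\begin{tabular}{lccccc}
$\phi$ & 0.01 & 0.04 & 0.10 & 0.25 & 0.50\\
\colrule
$\pi_c(\phi)$ & 0.340 & 0.360 & 0.400 & 0.500 & 0.667\\
$\pi_\infty(\phi)$ & 0.085 & 0.150 & 0.243 & 0.416 & 0.639\\
\end{tabular}
\end{ruledtabular}
\end{table}

\begin{theorem}[Surviving words]
\label{thm:count}
Fix $0<\phi<1$, $0\le\pi<\pi_\infty(\phi)$, and $\epsilon_0>0$. Let $t=t_N$ satisfy $t\ge N^{3/2+\epsilon_0}$ and $\ln t=o(N)$. Then, in probability,
\begin{equation}
N_d(t)=(1+o(1))\sqrt{\frac{\sigma N}{\ln(t/N^{3/2})}},\qquad
\sum_{w:\,n_w(t)>0}\Bigl|f_w(t)-\frac1{N_d(t)}\Bigr|\to0.
\label{eq:law}
\end{equation}
Moreover, w.h.p.\ no word has more than $C\sqrt{N\ln t}$ holders at any step up to $t$, where $C=C(\pi,\phi,\epsilon_0)$.
\end{theorem}

In the Babel phase the population therefore does not reach two words, or any bounded number, in subexponential time. After $N^2$ steps it has about $\sqrt{2\sigma N/\ln N}$ words, and it needs $N^{7/2+o(1)}$ steps to lose half of those.

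\begin{theorem}[Sharpness of the line]
\label{thm:sharp}
Fix $0<\phi<1$ and $1/2<a<3/5$. Let $t_a$ be the first step at which some word has more than $N^a$ holders.
\textup{(i)}~If $\pi<\pi_\infty(\phi)$, then w.h.p.\ $t_a\ge\exp(c_0N^{2a-1})$ for a constant $c_0>0$.
\textup{(ii)}~If $\pi\ge\pi_\infty(\phi)$, then w.h.p.\ $t_a\le N^{1+a}\ln N$.
\end{theorem}

\section{Effective dynamics of the word frequencies}
\label{sec:effective}

Let $M=M_N\to\infty$ be an integer, to be thought of as the order of the number of words. Set
\[
\ell=N/M^2,\qquad L=\lceil\Lambda\ln M\rceil,\qquad \epsilon=L/\sqrt M,\qquad t_0=3NL,
\]
where $\Lambda=\Lambda(\phi)$ is a large constant. Fix a constant $K>0$ and a horizon $t_f>t_0$ with $\ln t_f=O(\ell)$. In particular $\ln N=O(\ell)$. Let $\tau$ be the first step at which some $n_w$ exceeds $KN/M$, or $t_f$ if that is earlier. An \emph{epoch} is $NM$ steps. Constants $C$ and $O(\cdot)$ are uniform in $N$, in time, and over words, and $N$ is always taken large.

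With $Z=\sum_wV_w=\sum_ik_iv_{k_i}\in[N,N/(1-r)]$, define
\[
y_w=\frac{MV_w}{Z},\qquad h=\frac1M\sum_wy_w^2,\qquad \Sigma=\frac1M\sum_wy_w(y_w-h)^2.
\]
Since $\sum_wy_w=M$, Cauchy--Schwarz gives $N_d\ge M/h$. Each step has $\sum_w|\Delta V_w|\le C$, so
\begin{equation}
\Delta y_w=\frac{M\Delta V_w-y_w\Delta Z}{Z+\Delta Z},\qquad
\sum_w|\Delta y_w|\le\frac{CM}N=\frac C{M\ell}.
\label{eq:jump}
\end{equation}
Up to time $\tau$ we have $y_w\le y_{\max}\equiv v_1K+1$, and hence $|\Delta h|\le C/N$. Up to that time, too, any given utterance leads to a repaint with probability at least $\phi/2$. A repaint raises the value of the uttered word by $2v_1-v_{k_i}\ge1$.

\begin{proposition}
\label{prop}
W.h.p.\ $\tau>t_0$, $\max_wy_w(t_0)=O(\epsilon)$, and the following hold at all times $t\in[t_0,\tau]$, for all agents and words.
\begin{itemize}
\item[(a)] $k_i\le C\ell$, $\ Z=Nz+O(N/M)$, $\ |\cL V_w|\le Cn_w/M$, and
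\[
F_w=\frac NM\bigl[y_w+O(\epsilon)\bigr],\qquad n_w=\frac NM\Bigl[\frac{y_w}{1-r}+O(\epsilon)\Bigr].
\]
\item[(b)] $M\cL y_w=c\,y_w(h-y_w)+O(\epsilon)$ and $M\cQ y_w=[2Dy_w+O(\epsilon)]/\ell$.
\item[(c)] $M\cL h=-2c\Sigma+J/\ell+O(\epsilon)$, where $1/C\le J\le C$.
\item[(d)] For $\max(t_0,t-NM)\le t'\le t$,
\[
h(t)-h(t')=-\frac{2c}{NM}\sum_{s=t'}^{t-1}\Sigma(s)+O(\epsilon+1/\ell).
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app}. Fix the constants in these estimates, and let $\zeta$ be the first $t\ge t_0$ at which $t\ge\tau$ or an estimate fails. This is a stopping time. The estimates hold surely on $[t_0,\zeta)$, and $\zeta=\tau$ w.h.p.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Part (i) follows from the last assertion of Theorem~\ref{thm:count}, with $\epsilon_0=1$, $t=\lceil\exp(c_0N^{2a-1})\rceil$, and $c_0$ small.

For (ii), take $M=\lfloor N^{1-a}\rfloor$, $K=1$, and $t_f=N^2$. Then $\ell\sim N^{2a-1}$, and $\epsilon\ell\to0$ because $a<3/5$. Since $c\le0$, part (c) gives $M\cL h\ge1/(C\ell)$ before $\zeta$. As $h$ is bounded, optional stopping yields $\E(\zeta-t_0)\le CNM\ell=O(N^{1+a})$. So w.h.p.\ $\tau=\zeta\le N^{1+a}\ln N<t_f$, and at time $\tau$ some word has more than $N/M\ge N^a$ holders.
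\end{proof}

For $c>0$, part (b) suggests the law~\eqref{eq:law}. A word sits near $y=h$, and to vanish it must cross a barrier of height $\ell\int_0^h(c/D)(h-y)\,dy=\ell\sigma h^2$. Each loss raises $h\approx M/N_d$. Over $e^\ell$ epochs, losses should continue until $\sigma h^2\approx1$.

To prove this we use exponential test functions. Let $W$ be a fixed smooth function. By~\eqref{eq:jump}, $\ell W(y_w)$ changes by $O(1/M)$ per step. Taylor's formula and (b) give, before $\zeta$,
\begin{equation}
M\cL\,e^{\ell W(y_w)}=\ell e^{\ell W(y_w)}\bigl[\Psi(y_w)+o(1)\bigr],\qquad
\Psi(y)\equiv yW'(y)\bigl[c(h-y)+DW'(y)\bigr].
\label{eq:exp}
\end{equation}
Fix a smooth nondecreasing function $\chi$ with $\chi(x)=0$ for $x\le0$ and $\chi(x)=e^x$ for $x\ge1$. Consider a set of states on which $\Psi(y_w)$ is at most a negative constant whenever $W(y_w)>0$. On that set,
\begin{equation}
M\cL\,\chi\bigl(\ell W(y_w)\bigr)\le C\ell .
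\label{eq:barrier}
\end{equation}
Indeed, if $\ell W\ge2$ the left side is negative by~\eqref{eq:exp}. Otherwise the first two derivatives of $\chi(\ell W)$ are $O(\ell)$ and $O(\ell^2)$ within reach of one step, and (b) gives the bound.

\section{Finite-size scaling of the vocabulary}
\label{sec:scaling}

We now prove Theorem~\ref{thm:count}. Let $t_f$ be the time in its statement, and take
\[
M=\Bigl\lfloor\sqrt{N/\ln(t_f/N^{3/2})}\Bigr\rfloor,\qquad h_*=\sigma^{-1/2}.
\]
Then $M\to\infty$, $N\le e^{\ell/\epsilon_0}$, and the number of epochs is $\cT=t_f/(NM)=e^{(1+o(1))\ell}$. We must show that $N_d(t_f)\sim M/h_*$. Set $K'=2h_*+D/c+1$ and $K=(K'+4+1/\epsilon_0)/(1-r)$, and fix $0<\eta<h_*/4$.

\subsection{Many words survive}

\begin{lemma}
\label{lem:lower}
W.h.p.\ $h\le h_*+4\eta$ on $[t_0,t_f]$, and $n_w\le KN/M$ for all words up to time $t_f$.
\end{lemma}

\begin{proof}
\emph{Few established words are lost while $h$ is large.} From time $t_0$ on, mark a word whenever $y_w\ge h_*+\eta$ and $h\ge h_*+3\eta$. Remove the mark when $h<h_*+3\eta$ or $y_w\le\eta$. In the latter case say that the word \emph{falls}. At most $M/\eta$ words are marked at any time.

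Let $W(y)=\sigma[(h_*+2\eta-y)^2-\eta^2]$ for $y\le h_*+\eta$, continued smoothly by negative values. A marked word with $W(y_w)>0$ has
\[
y_w>\eta,\qquad W'\le-2\sigma\eta,\qquad c(h-y_w)+DW'=c(h-h_*-2\eta)\ge c\eta ,
\]
so~\eqref{eq:barrier} applies to marked words. Consider the sum of $\chi(\ell W(y_w))$ over them. It is nonnegative, a newly marked word adds zero to it, and a fall removes at least $e^{\ell W(\eta)}$. The expected number of falls up to $\zeta$ is therefore at most $CM\ell\,\cT e^{-\ell W(\eta)}$. Since $W(\eta)=1+2\sigma h_*\eta>1$, w.h.p.\ there are $o(M)$ falls.

\emph{A rise of $h$ requires many falls.} Work on the event of Proposition~\ref{prop}, so that $h(t_0)=o(1)$. Suppose that $h$ first exceeds $h_*+4\eta$ at $t_2\le\tau$. Let $[t_1,t_2]$ be the longest interval ending at $t_2$ on which $h\ge h_*+3\eta$. By (d), $h$ rises by at most $o(1)$ per epoch, so this interval is longer than two epochs.

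Over its first epoch, and over its last, the net change of $h$ is at least $-C/N$. By (d), on each of these epochs the average of $\Sigma$ is $o(1)$, and then $h$ varies by $o(1)$. Hence there are times $t_1'<t_2'$ in the interval at which $\Sigma\le s$ for some $0<s=o(1)$, with
\[
h(t_1')=h_*+3\eta+o(1),\qquad h(t_2')=h_*+4\eta+o(1).
\]
At either time, the words with $|y_w-h|>s^{1/3}$ have $\sum y_w\le s^{1/3}M$. So $(1+o(1))M/h$ words have $y_w=h+o(1)$, and only $o(M)$ others have $y_w>\eta$. Thus at least $(1+o(1))M/(h_*+3\eta)$ words are marked at $t_1'$, while at most $(1+o(1))M/(h_*+4\eta)$ exceed $\eta$ at $t_2'$. A fixed positive multiple of $M$ words must have fallen, which w.h.p.\ does not happen. So w.h.p.\ $h\le h_*+4\eta$ on $[t_0,\tau]$.

\emph{No word becomes large.} Take $W(y)=y-K'$ and stop at $\zeta$ or when $h>2h_*$. Before stopping, $y>K'$ implies $c(h-y)+D\le-c$, so~\eqref{eq:barrier} applies to every word. On $\{\zeta>t_0\}$ the sum $\sum_w\chi(\ell W(y_w))$ starts at zero, and its stopped value has mean at most $CN\ell\,\cT$. If $n_w(\tau)>KN/M$, then (a) gives $y_w(\tau)\ge(1-r)K-1$, and the sum at $\tau$ is at least $e^{(3+1/\epsilon_0)\ell}\ge Ne^{3\ell}$. By Markov's inequality and the previous paragraph, this has probability $o(1)$. Hence w.h.p.\ no word exceeds $KN/M$ holders, and $\tau=t_f$.
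\end{proof}

\subsection{Excess words disappear}

Let $\zeta_w$ be the earlier of $\zeta$ and the extinction time of $w$. Let $\delta>0$ be a small constant. In the next two lemmas, $t\in[t_0,\zeta_w)$ and probabilities are conditional on the past up to $t$.

\begin{lemma}
\label{lem:small}
There is a constant $\mu$, independent of $\delta$, such that the following holds with $d=2z\mu\delta\ell$. If $y_w(t)\le\delta$, then $\zeta_w$ occurs within $e^{6d}$ epochs with probability at least $e^{-d}/2$.
\end{lemma}

\begin{proof}
The word gains a holder only when it is uttered. A holder who utters another word loses $w$ with probability at least $\phi/2$. Thus $\cL n_w\le F_w-\frac\phi2(n_w-F_w)$. By (a), for a large constant $C_1$,
\[
X\equiv V_w+\frac{C_1n_w}M\quad\text{satisfies}\quad \cL X\le\frac{2C_1F_w}M,\qquad \cQ X\ge\frac\phi2F_w .
\]
The second bound counts only repaints by $w$. Take $\mu=\max(2,16C_1/\phi)$ and $U=1-e^{-\mu X/M}$. The increments of $X$ are bounded, and $1-e^{-x}\le x-x^2/4$ for $|x|\le1$. Hence $\cL U\le0$.

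Initially $\mu X/M\le d$. Stop at $\zeta_w$ or when $\mu X/M\ge2d$. By optional stopping applied to $1-U$, the process stops at $\zeta_w$ with probability at least $e^{-d}-e^{-2d}$.

To bound the duration, we use
\[
\Delta\sqrt U=\frac{\Delta U}{2\sqrt U}-\frac{(\Delta U)^2}{2\sqrt U\,(\sqrt{U+\Delta U}+\sqrt U)^2}.
\]
The first term has nonpositive mean, and the subtracted term is nonnegative. In a repaint by $w$ we have $\Delta U\ge e^{-2d}/M$ and $U+\Delta U\le Cn_w/M$. As $U\le1$, the subtracted term is then at least $(\Delta U)^2/[8(U+\Delta U)]\ge e^{-4d}/(CMn_w)$. These repaints have rate at least $\phi F_w/2\ge n_w/(C\ell)$, because $k_i\le C\ell$. Therefore $M\cL\sqrt U\le-e^{-4d}/(C\ell)$, and the mean duration is at most $C\ell e^{4d}$ epochs. It exceeds $e^{6d}$ epochs with probability at most $C\ell e^{-2d}=o(e^{-d})$.
\end{proof}

\begin{lemma}
\label{lem:cross}
There is $\eta'>0$, independent of $\delta$, and a constant $\cT_0$, such that the following holds. If $h(t)\le h_*-2\eta$, then with probability at least $e^{-(1-\eta')\ell}$ either $y_w\le\delta$ or $\zeta$ occurs within $\cT_0$ epochs.
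\end{lemma}

\begin{proof}
Since $\sigma(h_*-\eta)^2<1$, there is a smooth $W$ on $[0,y_{\max}]$ with
\[
W(0)=0,\qquad W'(y)<-2\sigma\max(h_*-\eta-y,0),\qquad W(y_{\max})=-1+2\eta'
\]
for some $\eta'>0$. If $h\le h_*-\eta$, both $W'$ and $c(h-y)+DW'$ are negative and bounded away from zero. So $\Psi\ge2c_\delta$ for $y\ge\delta$, with a constant $c_\delta>0$.

Put $\cT_0=\lceil4/c_\delta\rceil$. By (d), $h\le h_*-\eta$ at all times before $\zeta$ in the next $\cT_0$ epochs. By~\eqref{eq:exp}, during that period
\[
\bigl(1+c_\delta\ell/(NM)\bigr)^{-n}e^{\ell W(y_w(t+n))}
\]
is a submartingale in $n$, once stopped at $\zeta$ or when $y_w\le\delta$. It never exceeds $1$, and if it has not stopped after $\cT_0$ epochs it is at most $e^{-2\ell}$. The probability of stopping is therefore at least $e^{-(1-2\eta')\ell}-e^{-2\ell}\ge e^{-(1-\eta')\ell}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
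Choose $\delta$ so small that $7d\le\eta'\ell/2$. Call a time in $[t_0,\zeta_w)$ \emph{exposed} for $w$ if $y_w\le\delta$ or $h\le h_*-2\eta$. By Lemmas~\ref{lem:small} and~\ref{lem:cross}, from any exposed time $\zeta_w$ occurs within $2e^{6d}$ epochs with probability at least $p=\frac12e^{-d-(1-\eta')\ell}$.

Cover the exposed times greedily by disjoint intervals of that length, each starting at an exposed time. More than $2+\ell^2/p$ intervals are needed with probability at most $e^{-\ell^2}=o(1/N)$. So w.h.p.\ every word is exposed for at most $C\ell^2e^{(1-\eta'/2)\ell}=o(\cT)$ epochs in total.

Next, part (b) gives
\[
M\cL\ln(y_w+\delta\eta)=\frac{c\,y_w(h-y_w)}{y_w+\delta\eta}+o(1).
\]
The logarithm is bounded. Its martingale part up to $\zeta$ has increments $O(1/\ell)$ and predictable variance $O(\cT/\ell)$. By Freedman's inequality~\eqref{eq:freedman}, it is w.h.p.\ $O(\sqrt\cT)$ for all words at once. Also $\zeta=t_f$ w.h.p., by Lemma~\ref{lem:lower}. Write $\langle\cdot\rangle$ for the time average over $[t_0,t_f)$. Then w.h.p.\ every word alive at $t_f$ satisfies
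\[
\langle y_w\rangle\ge\Bigl\langle\frac{y_w^2}{y_w+\delta\eta}\Bigr\rangle
=\Bigl\langle\frac{y_wh}{y_w+\delta\eta}\Bigr\rangle+o(1)
\ge\frac{h_*-2\eta}{1+\eta}+o(1),
\]
where the last step keeps only the unexposed times. These averages sum to at most $M$. Together with Lemma~\ref{lem:lower}, this gives w.h.p.
\[
\frac{M}{h_*+4\eta}\le\frac M{h(t_f)}\le N_d(t_f)\le(1+o(1))\frac{(1+\eta)M}{h_*-2\eta}.
\]
Since $\eta$ is arbitrary, $N_d\sim M/h\sim M/h_*$ at time $t_f$, in probability. This is the first part of~\eqref{eq:law}.

Summing over the survivors, $\sum(y_w/M-1/N_d)^2=h/M-1/N_d=o(1/N_d)$. Cauchy--Schwarz and $f_w=(y_w+O(\epsilon))/M$ now give the second part. The bound on the holders is in Lemma~\ref{lem:lower}, because $N/M=\sqrt{N\ell}$.
\end{proof}

\section{Discussion and outlook}
\label{sec:discussion}

The two-rate NG has one threshold for two competing words and another for many. By Proposition~\ref{prop}(b), the more common among many rare words are favoured when $\pi>\pi_\infty$. This includes the strip $\pi_\infty<\pi<\pi_c$, where the two-word theory favours the rarer word. So the two-word sector does not govern the many-word state. Below $\pi_\infty$ the population keeps $N^{1/2-o(1)}$ words at every polynomial time. This phase contains the whole diagonal $0<\pi=\phi<1$, where the listener answers without regard to its inventory.

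Rare repaints already matter. As $\phi\to0$ the line closes only logarithmically, $\pi_\infty\sim1/[4\ln(1/\phi)]$, and a repaint probability of $4\%$ gives $\pi_\infty\approx0.15$. The limit is consistent with the numerical picture at $\phi=0$, a cascade of states with finitely many words~\cite{negotiation}, although our theorems do not cover that edge.

For \texttt{llama3.1:8b} at decoding temperature $2$, Ref.~\cite{source} reports a plateau $\pi\approx0.55$ and an early value $\phi\approx0.5$. A listener with these two numbers as constant rates would lie in the Babel phase, with $\sigma\approx0.049$. At $N=150$ the scale $\sqrt{\sigma N}$ is below three words, so one would not expect to see the phase. At $N=10^6$ and $t=N^2$, the leading term of~\eqref{eq:law} is about $84$ words. This is only an illustration, because the measured rates change during a run.

We have not determined the number of survivors in the strip $\pi_\infty<\pi<\pi_c$. We conjecture that it is bounded in $N$ at large polynomial times, and diverges as $\pi\downarrow\pi_\infty$. The restriction $a<3/5$ in Theorem~\ref{thm:sharp} comes from the error term in Proposition~\ref{prop}, and strictly above the line we expect that it can be removed. Rates that depend on inventory size are a further natural extension.

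\appendix
\section{Elimination of the inventories}
\label{app}

We prove Proposition~\ref{prop}. All statements concern times up to $\tau$, and all martingales are stopped at $\tau$. Freedman's inequality~\cite{freedman} says that a martingale $X$ started at zero, with increments at most $B$ in absolute value and predictable variance at most $s$, obeys
\begin{equation}
P\bigl(\max_n|X_n|\ge x\bigr)\le2\exp\Bigl(-\frac{x^2}{2s+2Bx}\Bigr).
\label{eq:freedman}
\end{equation}
Say that a bound holds \emph{typically} if, for any fixed $p$, it fails with probability at most $e^{-p\ell}$ once its constant is large enough. Thus typically $\max|X_n|=O(\sqrt{s\ell}+B\ell)$. Because $N,t_f\le e^{C\ell}$, a typical bound holds w.h.p.\ simultaneously for all agents, words, and pairs of times, and for any deterministic list of polynomially many test sequences. Only such lists occur below.

\begin{lemma}[Relaxation]
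\label{lem:relax}
Let $X_t(g)$ be adapted and linear in $g$. Suppose that $X$ changes at rate at most $\lambda$, and that $|\Delta X(g)|\le C|g|$ for all $g$, in some norm $|\cdot|$. Let $A'$ be a linear operator and $g$ a sequence such that $g^{(j)}=(I+A'/N)^jg$ satisfies $|g^{(j)}|\le Ce^{-\gamma j/N}$, with fixed $\gamma>0$. Then typically
\[
|X_t(g)-X_{t-n}(g^{(n)})|\le C\bigl(E+\sqrt{\lambda\ell}+\ell\bigr)
\]
whenever $|\cL X(g^{(j)})-X(A'g^{(j)})|\le E|g^{(j)}|$ at time $t-j-1$ for all $0\le j<n$.
\end{lemma}

\begin{proof}
The difference is the sum over $j<n$ of $X_{t-j}(g^{(j)})-X_{t-j-1}(g^{(j+1)})$. The conditional means of these terms are $[\cL X(g^{(j)})-X(A'g^{(j)})]/N$, and they sum to $O(E)$. The centred terms are bounded, with total predictable variance at most $C(\lambda/N)\sum_je^{-2\gamma j/N}=O(\lambda)$. Apply~\eqref{eq:freedman}.
\end{proof}

\paragraph*{Step 1: long inventories are rare.}
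Let $s\ge1$ be an integer. An agent with $k_i>3s+1$ either has listened at least $3s$ times in the last $sN$ steps, or has gone through those $sN$ steps without collapsing. (Before step $sN$ the first alternative must hold.) For $j$ given agents, the first alternative holds for all of them with probability at most $e^{(e-1)js-3js}\le e^{-js}$, by the exponential Markov inequality. The second holds for all of them with probability at most $(1-j\phi/2N)^{sN}\le e^{-\phi js/2}$.

Taking $j=1$ and $s=\lceil C\ell\rceil$ shows that typically $k_i=O(\ell)$. Next take $s=L$ and $j=\lceil C\ell\rceil$, and use $\binom Nj\le(eM^2)^j$ and $\phi\Lambda\ge6$. This shows that typically only $O(\ell)$ agents have $k_i>3L+1$.

An agent utters a word known to its listener at rate $O(1/M)$. It hears a word that it knows at rate at most $\min(1,Ck_i/M)$. Since $n_w/M=O(\ell)$,
\begin{equation}
\text{in-inventory interactions involving a holder of $w$ have rate $O(L\ell)$.}
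\label{eq:rare}
\end{equation}
Interactions between two holders of $w$ have rate $O(n_w^2/N)=O(\ell)$.

\paragraph*{Step 2: inventory sizes.}
Let $A_0=(1-\phi)S-(1+\phi)I$ and $(A_1g)_k=2\phi g_1+(A_0g)_k$. A step is in-inventory with probability $O(1/M)$, so $X(g)=N\hat\rho(g)$ obeys $\cL X(g)=X(A_1g)+O(\|g\|N/M)$. The Markov kernel $I+A_1/N$ has stationary law $\rho$ and resets to $1$ with probability $2\phi/N$. Hence $\|g^{(j)}\|\le2e^{-2\phi j/N}\|g\|$ when $\rho(g)=0$. Lemma~\ref{lem:relax}, with $\lambda=N$ and $n=t$, gives typically
\begin{equation}
|(\hat\rho-\rho)(g)|\le C\|g\|\bigl(e^{-2\phi t/N}+1/M\bigr).
\label{eq:rho}
\end{equation}
For $t\ge NL$ this is $O(\|g\|/M)$. The choice $g_k=kv_k$ then gives $Z=Nz+O(N/M)$.

\paragraph*{Step 3: the initial transient.}
Since $\psi_k=O(1/k)$, both $\Gamma_w$ and $\Gamma_w'$ are $O(n_wN/M)$. By~\eqref{eq:LV} and~\eqref{eq:rho},
\begin{equation}
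|\cL V_w|\le Ce^{-2\phi t/N}V_w+Cn_w/M .
\label{eq:crude}
\end{equation}
For $t\ge NL$ this is the bound in (a). Over any $3NL$ steps, the martingale parts of $V_w$ and $n_w$ are typically $O(\sqrt{L\ell N/M})=O(\epsilon N/M)$. Gronwall's inequality therefore gives $V_w=O(\epsilon N/M)$ up to time $t_0$. As $\cL n_w\le F_w\le V_w$, we also have $n_w=O(L\epsilon N/M)=o(N/M)$ up to that time. Hence $\tau>t_0$ and $y_w(t_0)=O(\epsilon)$.

The same martingale bound, with~\eqref{eq:crude} and Step~2, shows that after time $NL$ each $y_w$ varies by $O(\epsilon)$ over $NL$ steps. So does $h$.

\paragraph*{Step 4: the holders of one word.}
Write $A=(1+\phi)(H-I)$, where $Hg=\rho(g)\iota+rSg$. For complex $|\omega|>r$ let $R_\omega=(\omega-rS)^{-1}$. On bounded sequences,
\[
(\omega-H)^{-1}g=R_\omega g+\frac{\rho(R_\omega g)}{1-\sum_{j\ge0}p_j\omega^{-j-1}}\,R_\omega\iota,\qquad p_j=r^j\rho(S^j\iota)>0.
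\]
Since $\sum_jp_j=\rho(v)=1$, the only zero of the denominator in $|\omega|\ge1$ is a simple zero at $1$. The residue there has rank one. As $Hv=v$ and $\nu(Hg)=\nu(g)$, it is the projection $g\mapsto\nu(g)v/z$. The rest of the spectrum lies in a smaller disc. So there is $\vartheta<1$ with $\|H^ng\|\le C\vartheta^n\|g\|$ whenever $\nu(g)=0$. For such $g$, the binomial theorem gives $\|(I+A/N)^jg\|\le Ce^{-\gamma j/N}\|g\|$ with $\gamma=(1+\phi)(1-\vartheta)$. We require $\gamma\Lambda\ge1$.

By~\eqref{eq:free}, \eqref{eq:rare}, and~\eqref{eq:rho}, $\cL G_w(g)=G_w(Ag)+O(L\ell\|g\|)$ for $t\ge NL$. Apply Lemma~\ref{lem:relax} to $g-\nu(g)v/z$, with $n=NL$ and $\lambda=O(N/M)$. For $t\ge2NL$ we get typically
\begin{equation}
G_w(g)=\frac NM\bigl[\nu(g)y_w+O(\epsilon\|g\|)\bigr].
\label{eq:local}
\end{equation}
This completes (a).

We also need sums over words. If $g_k=O(1/k)$, then $\sum_w|G_w(g)|=O(N)$. For bounded $g'$, substitute~\eqref{eq:local} first for $G_w(g')$ and then for $G_w(g)$, using $\sum_wy_w=M$. This gives
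\begin{equation}
\sum_wG_w(g)G_w(g')=\frac{N^2}M\bigl[\nu(g)\nu(g')h+O(\epsilon)\bigr].
\label{eq:bilinear}
\end{equation}

\paragraph*{Step 5: the words that share an inventory with $w$.}
Fix $t\ge t_0$ and put $t'=t-NL$, $\xi_u=y_u(t')$, and $h'=h(t')$. For $\|g\|_*\equiv\sup_kk|g_k|<\infty$, define on $[t',t]$
\[
Y_w(g)=\sum_{i:\,w\in P_i}g_{k_i}\sum_{u\in P_i\setminus\{w\}}\xi_u .
\]
Each holder contributes $O(\|g\|_*)$. In an out-inventory interaction, a YES erases the contributions of both agents, while a NO can add a word to a holder or create a new holder. By~\eqref{eq:rare},
\[
\cL Y_w(g)=Y_w(A_0g)+\frac{1-\phi}N\Bigl[G_w(Sg)\sum_u\xi_uF_u+F_w\sum_u\xi_uG_u(Sg)\Bigr]+O(L\ell\|g\|_*).
\]
By~\eqref{eq:local}, Step~3, and $\sum_u\xi_u=M$, the middle term equals
\[
\frac NM\bigl[2(1-\phi)\nu(Sg)\,\xi_wh'+O(\epsilon\|g\|_*)\bigr].
\]
Let $\kappa(g)=\sum_kk(k-1)\rho_kg_k$. A shift of index gives $\kappa(A_0g)=-2(1-\phi)\nu(Sg)$. Hence $X(g)=Y_w(g)-(N/M)\kappa(g)\xi_wh'$ satisfies
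\[
\cL X(g)=X(A_0g)+O(\epsilon\|g\|_*N/M).
\]
The operator $I+A_0/N$ contracts $\|\cdot\|_*$ by the factor $1-2\phi/N$. Lemma~\ref{lem:relax}, with $n=NL$ and $\lambda=O(N/M)$, shows that at time $t$, typically,
\begin{equation}
Y_w(g)=\frac NM\bigl[\kappa(g)y_wh+O(\epsilon\|g\|_*)\bigr].
\label{eq:Y}
\end{equation}

\paragraph*{Step 6: drift.}
Insert~\eqref{eq:local} into~\eqref{eq:self}. By~\eqref{eq:ident} and $\nu(\iota v)=\rho(v)=1$, the coefficient of $(Ny_w/M)^2$ is
\[
\frac{(\pi-\phi)(2v_1-1)+(1-\pi)(1-r/2)-(1-\phi)}{1-r}=-zc .
\]
In~\eqref{eq:cross}, replace $F_u$ and $n_u$ using (a), and $y_u$ by $\xi_u$. This gives $\Gamma'_w=(N/M)Y_w(\tilde\psi)+O(\epsilon N^2/M^2)$, where $\tilde\psi=\psi-(\pi-\phi)\iota v/(1-r)$. Equations~\eqref{eq:LV} and~\eqref{eq:Y} then yield
\begin{equation}
\cL V_w=\ell\bigl[\theta y_w-zc\,y_w^2+O(\epsilon)\bigr],\qquad
\theta\equiv(1-\phi)M(\hat\rho-\rho)(Sv)+\kappa(\tilde\psi)h .
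\label{eq:LVfinal}
\end{equation}
Here $\theta$ is bounded and is the same for all words.

For $\cL Z$ we sum~\eqref{eq:LV} directly. We have $\sum_wF_w=N$ and $\sum_wn_w/N=O(\ell)$. Exchanging the order of summation,
\[
\sum_w\Gamma'_w=\sum_u\Bigl[F_u\,G_u\bigl((k-1)\psi\bigr)-(\pi-\phi)\,n_u\,G_u\bigl((k-1)\iota v\bigr)\Bigr].
\]
Every product here and in~\eqref{eq:self} is covered by~\eqref{eq:bilinear}, and $\nu((k-1)g)=\kappa(g)$. Hence
\[
\cL Z=M\ell\bigl[\theta-zch+O(\epsilon)\bigr].
\]
By~\eqref{eq:jump}, $M\cL y_w=(M^2\cL V_w-My_w\cL Z)/Z+O(M/N)$. The terms in $\theta$ cancel, which leaves the first half of (b).

\paragraph*{Step 7: noise.}
By Step~1, up to an error $O(L\ell)$ only out-inventory interactions with exactly one holder of $w$ contribute to $\cQ V_w$. That holder utters $w$, utters another word, or listens. Using~\eqref{eq:rho}, we find $\cQ V_w=G_w(q)+O(L\ell)$, where
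\[
q_k=\frac{\phi(2v_1-v_k)^2+(1-\phi)\rho(Sv^2)}k+\frac{k-1}k\,\phi v_k^2+\phi v_k^2+(1-\phi)(v_k-v_{k+1})^2 .
\]
Now $(1-\phi)[\rho(Sv^2)+\nu(Sv^2)]=(1+\phi)\nu(v^2)-2\phi v_1^2$. Expanding the squares and using $v-rSv=\iota$, we get
\[
\nu(q)=2\phi v_1^2-4\phi v_1+2(1+\phi)\,\nu\bigl(v(v-rSv)\bigr)=2(1+\phi b^2)=2Dz^2 .
\]
By~\eqref{eq:jump}, $M\cQ y_w=(M^3/Z^2)[\cQ V_w+O(\ell)]$. With~\eqref{eq:local}, this is the second half of (b).

Finally,
\[
M\cL h=\frac2M\sum_wy_w\,M\cL y_w+\sum_w\cQ y_w .
\]
By (b) and $\sum_wy_w=M$, the first term is $-2c\Sigma+O(\epsilon)$. The second is at most $C/\ell$ by~\eqref{eq:jump}. It is at least $1/(C\ell)$, because with probability at least $\phi/2$ a step is a repaint, which raises one $y_w$ by at least $M/(CN)$. This proves (c). Over at most one epoch, the martingale part of $h$ has increments $O(1/N)$ and predictable variance $O(M/N)$. It is therefore typically $O(M^{-1/2})$, and summing (c) gives (d). \qed

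\end{document}
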